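\documentclass[reqno]{amsart}
\usepackage{amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\HH}{\mathbb H}

\begin{document}

\title[Loss of smoothness at all times]{Loss of smoothness at all times in hydrodynamical spectral evolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The global eigenvalue densities of the Gaussian, chiral, circular and Jacobi versions of Dyson Brownian motion obey equations of complex Burgers type. In the standard solved examples the slope of the density fails to belong to $L^{3/2}$ only at the instant when two spectrum edges collide. For each of the four evolutions we construct a continuously differentiable initial density for which this failure occurs at every time in an interval $(0,T]$. Here $T$ is arbitrary in the Gaussian and chiral cases, and is below an explicit bound in the other two. More generally, any condition $\int\Phi(|\partial_x\rho|)\,dx<\infty$, with $\Phi$ nondecreasing, that is violated by a cube root cusp can be violated at all of these times. For the Gaussian evolution with compactly supported data the example is optimal in two respects. The class of functions $\Phi$ cannot be enlarged, and data of class $C^{1,\gamma}$, $\gamma>0$, give a slope in $L^q$ for all $q<2$ at almost every time.
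\end{abstract}

\maketitle

\section{Introduction}

Adding a large Gaussian Hermitian matrix to a fixed one smooths the global eigenvalue density. Let $G^{(0)}$ be the Green's function of the limiting spectral measure of the fixed matrix, and let $\tau$ be the scaled variance. The density $\rho(x;\tau)$ of the sum is then determined by
\begin{equation}\label{fe}
G(z;\tau)=G^{(0)}\big(z-\tau G(z;\tau)\big),\qquad G(z;\tau)=\int\frac{\rho(x;\tau)}{z-x}\,dx .
\end{equation}
Biane \cite{Bi} proved that, for any initial measure and any $\tau>0$, this density is continuous, is analytic where it is positive, and vanishes at least as fast as a cube root at its zeros.

The usual illustrations of \eqref{fe} display two kinds of singularity. A point mass evolves into a semicircle, and at a square root edge the slope $|\partial_x\rho|$ exceeds $\lambda$ on a set of length of order $\lambda^{-2}$. Equal point masses at $\pm1$ evolve into two bands, which collide at $\tau=1$ \cite{BH}. At that moment the density is of order $|x|^{1/3}$ near the origin, so that
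\begin{equation}\label{cusp}
\big|\{x:|\partial_x\rho(x;1)|>\lambda\}\big|\asymp\lambda^{-3/2},\qquad\lambda\to\infty .
\end{equation}
Thus the density lies in the Sobolev spaces $W^{1,q}$, $q<2$, at every positive time but one, and at the remaining time it is not in $W^{1,3/2}$.

Forrester and Grela \cite{FG} obtained \eqref{fe}, and the analogous evolutions for three other ensembles, from a common hydrodynamical description. They exhibit the same collision in the chiral case, where it produces a Raney distribution, and point to its counterpart on the circle. In each instance it occurs at a single critical time. Our question is whether this is a general feature, so that the regularity of a solution improves once a small set of times is discarded. For related free boundary problems, singular points are indeed absent for generic values of a parameter \cite{KM,FR}. We will show that here no set of times, however large, can serve this purpose for all $C^1$ data.

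With $\tau$ standing for the scaled time $\hat\tau$ of \cite{FG}, the four evolutions take the form
\begin{equation}\label{pde}
\frac{\partial G}{\partial\tau}+\big(G+U(z)\big)\frac{\partial G}{\partial z}+U'(z)G=0,\qquad G(z;\tau)=\int k(z-x)\rho(x;\tau)\,dx,
\end{equation}
for $z$ in the upper half plane $\HH$. The data are as follows, with $\hat a\ge0$ fixed.
\[
\begin{array}{l|c|c|l}
 & k(z) & U(z) & \text{density}\\ \hline
\text{Gaussian} & 1/z & 0 & \text{mass }1\\
\text{chiral} & 1/z & \hat a/z & \text{even, mass }2\\
\text{circular} & \frac12\cot\frac z2 & 0 & 2\pi\text{-periodic, mass }1\\
\text{Jacobi} & \frac12\cot\frac z2 & \frac{\hat a}2\cot\frac z2 & \text{even, }2\pi\text{-periodic, mass }2
\end{array}
\]
In the periodic cases integrals are over one period. An \emph{initial density} is a nonnegative function with the listed mass and symmetry. A \emph{solution} is a family of positive measures of this kind whose Green's function is $C^1$ on $\HH\times[0,\infty)$ and satisfies \eqref{pde}. Solutions are supplied by the matrix models and their free limits \cite{Bi,DS,Zh,Ha}, and our results apply to any solution. We write $\Omega_\tau$ for the open set of real $x$ through which $G(\cdot\,;\tau)$ continues analytically with $\Im G(x;\tau)<0$. On $\Omega_\tau$ the density is positive and analytic.

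Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. By \eqref{cusp}, the cube root cusp has $\int\Phi(|\partial_x\rho|)\,dx=\infty$ precisely when
\begin{equation}\label{Phi}
\int_1^\infty\Phi(\lambda)\lambda^{-5/2}\,d\lambda=\infty .
\end{equation}
Our main result is that what the cusp does at one instant can be done at all times.

\begin{theorem}\label{T1}
Let $\Phi$ be nondecreasing and satisfy \eqref{Phi}. Let $T>0$ be arbitrary in the Gaussian and chiral cases. Let $T<4$ in the circular case, and $T<(2/\hat a)\log(1+\hat a)$ in the Jacobi case (read as $T<2$ if $\hat a=0$). There is an initial density of class $C^1$, compactly supported in the Gaussian and chiral cases, and a bounded interval $J$ whose closure contains no pole of $U$, such that
\begin{equation}\label{main}
\int_{J\cap\Omega_\tau}\Phi\big(|\partial_x\rho(x;\tau)|\big)\,dx=\infty\qquad\text{for every }\tau\in(0,T].
\end{equation}
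In the Gaussian and chiral cases the initial density can be taken arbitrarily close in $C^1$ to any smooth compactly supported one. If compact support is not required, then in these two cases one $C^1$ initial density gives \eqref{main} for every $\tau>0$, with $J$ depending on $\tau$.
\end{theorem}

For $\Phi(\lambda)=\lambda^{3/2}$ this is a density with bounded continuous slope which leaves $W^{1,3/2}$ at once, and does not return during $(0,T]$. The bound $4$ for the circle cannot be raised, since all solutions are analytic for $\tau>4$. We do not know if the bound in the Jacobi case is the best possible. In the Gaussian case we also show that \eqref{Phi} is necessary, and that $C^1$ is the last point on the H\"older scale at which such an example exists.

\begin{theorem}\label{T2}
Consider the Gaussian evolution of a compactly supported probability measure.
\begin{enumerate}
\item[(a)] If $\Phi$ is nondecreasing and \eqref{Phi} fails, then $\int_{\Omega_\tau}\Phi(|\partial_x\rho|)\,dx<\infty$ for almost every $\tau>0$.
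\item[(b)] If the measure has a density in $C^{1,\gamma}(\mathbb R)$ for some $\gamma>0$, then for almost every $\tau>0$ we have $\rho(\cdot\,;\tau)\in W^{1,q}$ for all $1\le q<2$.
\end{enumerate}
\end{theorem}

Earlier work on smoothness is mainly of two kinds. There are estimates valid for all data: the extensions of Biane's theorem in \cite{Zh,BWZ}, and the bounds for the Dyson equation in \cite{BLL,Pe}, which include membership of $H^{1/2}$ and estimates integrated in time. There are also studies of individual singular points. Castro and C\'ordoba \cite{CC} showed that smooth data with zeros can develop singularities in finite time. Claeys, Kuijlaars, Liechty and Wang \cite{CKLW} followed a zero of the density up to its critical time, and found the exponents that occur there. We know of no earlier example which is as rough as the cusp, in the sense of \eqref{main}, on a set of times of positive measure.

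The example does not proceed by creating a cusp at each time. A small bump of width $r$, placed in a gap of the spectrum, evolves into a small semicircle. If the characteristic at its location is within $\theta$ of breaking down, the semicircle has width of order $r\sqrt\theta$ and slope of order $1/\theta$. We superpose lattices of such bumps on widely separated scales. As in the classical theory of lacunary series \cite{Zy}, different scales act independently, and $\theta$ performs a random walk as the scale decreases. This walk passes near zero often enough, whatever the value of $\tau$, to reproduce \eqref{cusp}.

In Section \ref{S2} we recall the method of characteristics, as used in \cite{FG}, and express the slope of the density in its terms. The effect of one lattice is computed in Section \ref{S3}, and the lattices are superposed in Section \ref{S4} to prove Theorem \ref{T1}. Section \ref{S5} treats time averages and gives Theorem \ref{T2}.

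\section{Characteristics}\label{S2}

\subsection{Complex characteristics}
The characteristic system of \eqref{pde} is
\begin{equation}\label{ode}
\dot z=p+U(z),\qquad\dot p=-U'(z)p .
\end{equation}
Write $(Z,P)(\alpha,p;s)$ for its solution at time $s$ starting from $(\alpha,p)$, defined as long as no pole of $U$ is met. It is holomorphic in $(\alpha,p)$. The vector field is divergence free, so $Z_\alpha P_p-Z_pP_\alpha=1$.

Let $\sigma$ be an initial density with Green's function $G_\sigma$. The \emph{characteristic from $\alpha$} is the solution starting from $(\alpha,G_\sigma(\alpha))$. If $G$ solves \eqref{pde} with this initial density, then $e(s)=G(Z;s)-P$ satisfies $\dot e=-(\partial_zG+U')e$ and $e(0)=0$. Hence
\begin{equation}\label{carry}
G(Z;s)=P\quad\text{for as long as the characteristic stays in }\HH .
\end{equation}
For given $\tau$ put $\psi(\alpha)=Z(\alpha,G_\sigma(\alpha);\tau)$ and
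\begin{equation}\label{F}
F(\alpha)=\frac{P_\alpha+P_pG_\sigma'(\alpha)}{\psi'(\alpha)}=\frac{P_p}{Z_p}-\frac1{Z_p\,\psi'(\alpha)},
\end{equation}
the second form being valid when $Z_p\ne0$.

We say that $\alpha\in\HH$ \emph{lands at $(x,\tau)$} if its characteristic lies in $\HH$ for $0\le s<\tau$, and at time $\tau$ we have
\[
Z=x\in\mathbb R,\qquad\Im P<0,\qquad\psi'(\alpha)\ne0 .
\]
Fix a bounded open interval $J$, and for $h\ge0$ define
\[
M^h(\sigma;\tau,\lambda)=\int_J\#\{\alpha:\ \alpha\text{ lands at }(x,\tau),\ \Im\alpha>h,\ |\Im F(\alpha)|>\pi\lambda\}\,dx .
\]
We abbreviate $M=M^0$. By monotone convergence $M^h\uparrow M$ as $h\downarrow0$.

\begin{lemma}\label{L1}
{\rm(i)} Each $M^h$ is jointly lower semicontinuous in $(\sigma,\tau,\lambda)$, with the $L^1$ topology on $\sigma$.

{\rm(ii)} For a solution with initial density $\sigma$, at most one $\alpha$ lands at $(x,\tau)$. If one does, then $x\in\Omega_\tau$ and $\pi\partial_x\rho(x;\tau)=-\Im F(\alpha)$. Consequently
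\[
\big|\{x\in J\cap\Omega_\tau:|\partial_x\rho(x;\tau)|>\lambda\}\big|\ge M(\sigma;\tau,\lambda).
\]
\end{lemma}

\begin{proof}
Convergence of $\sigma$ in $L^1$ implies locally uniform convergence of $G_\sigma$ in $\HH$. Suppose that $\alpha$ lands at $(x,\tau)$. At time $\tau$ we have $\Im\dot z=\Im P<0$. So there is $s_0>0$ such that, for all nearby $\alpha$ and $\sigma$, the function $\Im Z$ is positive on $[0,\tau-s_0]$ and strictly decreasing on $[\tau-s_0,\tau+s_0]$.

Since $\psi'(\alpha)\neq0$, Hurwitz's theorem shows that the equation $\psi=x$ keeps a root near $\alpha$ when $(\sigma,\tau,x)$ is perturbed. By the preceding paragraph that root lands. The other conditions in the definition of $M^h$ are open. The integrand is therefore lower semicontinuous in all its variables, and Fatou's lemma gives (i).

The first paragraph also shows that \eqref{carry} holds at time $\tau$ for the points near $\alpha$ with $\Im\psi>0$. Inverting $\psi$ continues $G(\cdot\,;\tau)$ through $x$, with value $P$ and derivative $F(\alpha)$. Stieltjes inversion gives the formula for $\partial_x\rho$. Finally $\alpha$ is recovered by solving \eqref{ode} backwards from $(x,G(x;\tau))$, so it is unique.
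\end{proof}

\subsection{Real characteristics}
Let $u$ be real, outside $\supp\sigma$, and not a pole of $U$. Its characteristic is real. From \eqref{ode} we have $\ddot z=UU'$, so $b=Z_p$ satisfies
\[
\ddot b=\tfrac12(U^2)''(z)\,b,\qquad b(0)=0,\quad\dot b(0)=1 .
\]
In all four cases $U^2$ is convex between its real poles, and so $b>0$ for $s>0$. Define
\begin{equation}\label{theta}
\Lambda_\sigma(u,s)=\frac{Z_\alpha}{Z_p},\qquad\theta_\sigma(u,s)=\Lambda_\sigma(u,s)+G_\sigma'(u),
\end{equation}
so that $\psi'(u)=b\,\theta_\sigma(u,\tau)$. The linearisation of \eqref{ode} gives
\begin{equation}\label{mono}
\frac{\partial\Lambda_\sigma}{\partial s}=\frac{P_\alpha Z_p-Z_\alpha P_p}{b^2}=-\frac1{b^2}<0 .
\end{equation}
We call $u$ \emph{$T$-clear} for $\sigma$ if its characteristic exists on $[0,T]$ and $\theta_\sigma(u,T)>0$. This condition is open in $u$, and is stable under small changes of $G_\sigma(u)$ and $G_\sigma'(u)$. When $U=0$ we have $\Lambda_\sigma=1/s$. For each $T$ allowed in Theorem \ref{T1} there are smooth densities with $T$-clear points, as we now check.

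\subsection*{The Gaussian and chiral cases}
Let $\sigma$ have compact support, and let $u\to+\infty$. The characteristic moves to the right, and the terms involving $U$ in the linearised system tend to zero. So $\Lambda_\sigma(u,T)\to1/T$, while $G_\sigma'(u)\to0$. All large $u$ are therefore $T$-clear.

\subsection*{The circular and Jacobi cases}
Take $\sigma$ even and concentrated near $0$, and take $u=\pi$. The characteristic is then stationary. In the circular case $-G_\sigma'(\pi)$ is close to $1/4$, so any $T<4$ can be reached. In the Jacobi case $-G_\sigma'(\pi)$ is close to $1/2$. Since $U'(\pi)=-\hat a/4$, the linearised system gives
\[
\Lambda_\sigma(\pi,s)=\frac{\hat a/2}{e^{\hat as/2}-1},
\]
which exceeds $1/2$ for $s<(2/\hat a)\log(1+\hat a)$. Points of $(0,\pi)$ close to $\pi$ are then clear as well.

On the circle no more is possible. For any $\sigma$, the function $-\Im G_\sigma(u+iv)/v$ has negative $v$-derivative, and decreases from a limit at least $1/4$ to zero. For $\tau>4$ it thus equals $1/\tau$ on a periodic graph in $\HH$. Every point of this graph lands at time $\tau$, and the landing points cover the line, so $\Omega_\tau=\mathbb R$; compare \cite{Zh}.

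\section{Lattice perturbations}\label{S3}

In this section we fix a smooth initial density $\sigma_*$, compactly supported in the Gaussian and chiral cases. We fix a compact interval $I$ of $T$-clear points for $\sigma_*$, with $I\subset(0,\infty)$ in the chiral case and $I\subset(0,\pi)$ in the Jacobi case. We assume that the characteristics from $I$ stay in $J$ up to time $T$. We also fix $\tau_0\in(0,T)$ and $\varepsilon\in(0,1)$. Quantities belonging to $\sigma_*$ carry the subscript $*$. Choose $b_0,b_1>0$ such that $b_0<Z_p<b_1$ along these characteristics for $\tau_0\le s\le T$.

\subsection{Effect on the Green's function}
Let $\varphi$ be $\varepsilon$ times a fixed even smooth probability density which is positive on $(-1,1)$ and zero elsewhere. For $L\ge4$ put
\begin{equation}\label{gL}
g(\zeta)=\int\frac{\varphi(y)}{\zeta-y}\,dy,\qquad g_L(\zeta)=\frac\pi L\int\varphi(y)\cot\frac{\pi(\zeta-y)}L\,dy .
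\end{equation}
Both are smooth on $\overline\HH$, and $g_L'(\zeta)=\sum_{j\in\mathbb Z}g'(\zeta-jL)$. On $(1,L-1)$ the function $f_L=-g_L'$ is positive. Let $\nu_L$ be the image under $f_L$ of the measure $d\zeta/L$ on this interval. Its mass is $1-2/L$.

For a smooth initial density $\sigma$ let $V=(\operatorname{int}I)\setminus\supp\sigma$. Let $m_\sigma$ be the image of Lebesgue measure on $V$ under $u\mapsto(u,-G_\sigma'(u))$.

We add a \emph{layer} with parameters $(L,r)$ to $\sigma$ as follows. For each $u\in Lr\mathbb Z$ with $[u-r,u+r]\subset V$, add the bump $r\varphi((x-u)/r)$. Add also its mirror image and periodic translates, when the case requires them. Then multiply by the constant that restores the mass, and call the result $\sigma_r$.

\begin{lemma}\label{L2}
Fix $\sigma$ and $L$, and let $r\to0$.

{\rm(i)} We have $\|\sigma_r-\sigma\|_{L^1}\to0$, and $G_{\sigma_r}\to G_\sigma$ uniformly on $I$.

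{\rm(ii)} Uniformly for lattice points $u$ in compact subsets of $V$, and for bounded $\zeta\in\overline\HH$,
\begin{align}
G_{\sigma_r}'(u+r\zeta)&=G_\sigma'(u)+g_L'(\zeta)+o(1),\label{ex1}\\
G_{\sigma_r}(u+r\zeta)&=p_r+r\big(G_\sigma'(u)\zeta+g_L(\zeta)\big)+o(r),\label{ex2}
\end{align}
where $p_r=\Re G_{\sigma_r}(u)$.

{\rm(iii)} We have $m_{\sigma_r}\to m_\sigma*\nu_L$ weakly, the convolution being in the second variable.
\end{lemma}

\begin{proof}
There are $O(1/r)$ bumps, each of mass $\varepsilon r^2$, so the normalising factor is $1+O(r)$. The mirror images, and the difference between $k(z)$ and $1/z$, contribute $O(r)$ to the Green's function and its derivative near $I$. Apart from this, the bumps add $\sum_jr\,g((\alpha-u_j)/r)$ to the Green's function, where the $u_j$ are their centres. Since $|g(\zeta)|\le C/(1+|\zeta|)$, this sum is $O(r\log(1/r))$. This proves (i).

The derivative of the sum at $u+r\zeta$ is the series for $g_L'(\zeta)$, without the terms from lattice points that carry no bump. These points are at a distance from $u$ which is bounded below. As $|g'(\zeta)|\le C/(1+|\zeta|)^2$, the missing terms total $O(r)$, which gives \eqref{ex1}. Now integrate from $0$ to $\zeta$. We have $g_L(0)=-i\pi\varphi(0)$ and $\Im G_{\sigma_r}(u)=-\pi r\varphi(0)+o(r)$, so \eqref{ex2} follows.

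For (iii), apply \eqref{ex1} with $\zeta\in(1,L-1)$ on each lattice cell in a compact subset of $V$, and pass to the limit in the resulting Riemann sums. The part of $V$ left out can be made as small in measure as we please.
\end{proof}

\subsection{Effect on the evolved density}
Fix a Lipschitz function $\chi$ with $0\le\chi\le1$, supported in $[1,4]$ and equal to $1$ on $[2,3]$. Throughout we put
\[
\delta=\delta(\lambda)=\frac1{25\pi b_1^2\lambda},\qquad\Pi=[\tau_0,T]\times[\lambda_0,\lambda_1].
\]

\begin{lemma}\label{L3}
There are $c_1,\lambda_0>0$, depending only on $\varepsilon,b_0,b_1$, with the following property. Let $\lambda_1>\lambda_0$. In terms of $\lambda_1$, let $L$ be large enough and let $\sup_I|G_\sigma-G_*|$ be small enough, where $\sigma$ is a smooth initial density. If $w$ is continuous and $M(\sigma;\tau,\lambda)>w(\tau,\lambda)$ on $\Pi$, then for all small $r$
\begin{equation}\label{gain}
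M(\sigma_r;\tau,\lambda)>w(\tau,\lambda)+\frac{c_1\sqrt\delta}L\int\chi\Big(\frac{\Lambda_*(u,\tau)-y}\delta\Big)\,dm_\sigma(u,y)\quad\text{on }\Pi .
\end{equation}
The same $\lambda_0$ may be replaced by any larger number.
\end{lemma}

\begin{proof}
We take $G_\sigma$ so close to $G_*$ that the characteristics from $V$ stay in a compact subset of $J$, and that for $\tau_0\le\tau\le T$ they satisfy
\[
b_0<Z_p<b_1,\qquad|\Lambda_\sigma-\Lambda_*|<\tfrac12\delta(\lambda_1).
\]
Let $u$ be a lattice point in a fixed compact subset of $V$, and suppose that the integrand of \eqref{gain} is nonzero at $(u,-G_\sigma'(u))$. Then $\theta=\theta_\sigma(u,\tau)$ lies in $[\delta/2,5\delta]$. We will show that the bump at $u$ contributes at least $c_1r\sqrt\delta$ to $M(\sigma_r;\tau,\lambda)$. All error terms below are uniform in $u$ and in $(\tau,\lambda)\in\Pi$.

\emph{The local map.} Put $\alpha=u+r\zeta$. By \eqref{ex2} and Taylor's formula,
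\begin{equation}\label{taylor}
Z(\alpha,G_{\sigma_r}(\alpha);s)=Z(u,p_r;s)+r\big[Z_\alpha\zeta+Z_p\big(G_\sigma'(u)\zeta+g_L(\zeta)\big)\big]+o(r).
\end{equation}
Here $Z_\alpha$ and $Z_p$ are evaluated at $(u,G_\sigma(u);s)$. The error is $o(r)$ in $C^1[0,T]$ as a function of $s$, and the first term on the right is real. Set $s=\tau$, $b=Z_p$ and $\zeta=\xi\sqrt{\varepsilon/\theta}$. Then \eqref{taylor} reads
\begin{equation}\label{loc}
\psi(\alpha)=Z(u,p_r;\tau)+rb\sqrt{\varepsilon\theta}\;j_r(\xi).
\end{equation}
By \eqref{gL}, with $\ell=L\sqrt{\theta/\varepsilon}$, the function $j_r$ so defined satisfies
\[
j_r(\xi)=\xi+\frac\pi\ell\int\frac{\varphi(y)}\varepsilon\cot\frac{\pi(\xi-y\sqrt{\theta/\varepsilon})}\ell\,dy+o(1).
\]
If $\lambda_0$ is large then $\theta/\varepsilon$ is small, and if $L$ is then large so is $\ell$. For small $r$ the function $j_r$ is therefore as close as we wish to $j(\xi)=\xi+1/\xi$ on the disc $|\xi-e^{i\pi/4}|\le1/2$.

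Now $j(e^{i\pi/4})=\sqrt2$ and $1/j'(e^{i\pi/4})=(1-i)/2$. By Rouch\'e's theorem there is an absolute constant $\kappa>0$ such that $j_r$ takes every value in $[\sqrt2-\kappa,\sqrt2+\kappa]$ at a point $\xi$ of the disc where
\[
j_r'(\xi)\ne0,\qquad|\Im(1/j_r'(\xi))|>1/4 .
\]
By \eqref{loc} the corresponding values of $\psi$ fill a real interval in $J$. Its length is $2\kappa rb\sqrt{\varepsilon\theta}\ge c_1r\sqrt\delta$, where $c_1=\kappa b_0\sqrt{2\varepsilon}$.

\emph{These points land.} For such a point $\xi$, the imaginary part of \eqref{taylor} is
\[
r^{-1}\Im Z=\Im\zeta\,(Z_\alpha-\beta Z_p)+o(1),\qquad\beta=-G_\sigma'(u)-\frac{\Im g_L(\zeta)}{\Im\zeta}.
\]
The left side vanishes at $s=\tau$, so $\beta=\Lambda_\sigma(u,\tau)+o(1)$. By \eqref{mono}, the function $s\mapsto Z_\alpha-\Lambda_\sigma(u,\tau)Z_p$ is positive on $[0,\tau)$, and vanishes at $\tau$ with derivative $-1/b$. Since the error is small in $C^1$, the function $\Im Z$ is also positive on $[0,\tau)$ and has negative derivative at $\tau$. That derivative is $\Im P$. Also $\psi'(\alpha)=b\theta j_r'(\xi)\ne0$, so $\alpha$ lands.

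\emph{The slope.} In \eqref{F} the factors $Z_p$ and $P_p$ differ by $o(1)$ from their real values at $(u,G_\sigma(u);\tau)$. So for small $r$
\[
|\Im F(\alpha)|=\frac{|\Im(1/j_r'(\xi))|}{b^2\theta}+o(1)>\frac1{25b_1^2\delta}=\pi\lambda .
\]
This establishes the contribution claimed for one bump.

\emph{Summation.} As $\ell$ is large, different bumps give different points $\alpha$. All these points have $\Im\alpha=O(r)$. Suppose that \eqref{gain} fails along a sequence $r_n\to0$, at points $(\tau_n,\lambda_n)\to(\tau,\lambda)\in\Pi$. Choose $h>0$ with $M^h(\sigma;\tau,\lambda)>w(\tau,\lambda)$. By Lemmas \ref{L1}(i) and \ref{L2}(i),
\[
\liminf_nM^h(\sigma_{r_n};\tau_n,\lambda_n)>w(\tau,\lambda).
\]
The points found above are not counted by $M^h$ once $r_n$ is small. The lattice has spacing $Lr_n$, so their contributions dominate Riemann sums for the last term of \eqref{gain}, restricted to any given compact subset of $V$. Exhausting $V$ gives a contradiction.
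\end{proof}

\section{Construction of the initial density}\label{S4}

\subsection{A finite range of slopes}
We first obtain the lower bound in \eqref{cusp} at all times in $[\tau_0,T]$, and over an arbitrarily long range of $\lambda$. What matters is that its constant does not depend on the length of the range.

\begin{proposition}\label{P}
In the setting of Section \ref{S3} there are $c,\lambda_0>0$ with the following property. For every $\lambda_1>\lambda_0$ and $\eta>0$ there is a smooth initial density $\sigma$ such that
\[
M(\sigma;\tau,\lambda)>c\lambda^{-3/2}\qquad\text{for }\tau_0\le\tau\le T,\quad\lambda_0\le\lambda\le\lambda_1,
\]
and
\[
\|\sigma-\sigma_*\|_{L^1}<\eta,\qquad\|\sigma-\sigma_*\|_{C^1}\le C\varepsilon,
\]
where $C$ is absolute. Outside $I$ and its mirror and periodic images, $\sigma$ is a constant multiple of $\sigma_*$.
\end{proposition}

\begin{proof}
By \eqref{mono} and compactness there are $t_0,t_1>0$ such that $t_0\le\theta_*\le t_1$ on $I\times[\tau_0,T]$. We use two groups of layers. The first spreads the values of $-G'$ over the whole of the relevant range. The second moves them in many small steps.

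\emph{The first group.} From \eqref{gL} we have $f_L(2)\ge\varepsilon/9$ and $f_L(L/2)\le20\varepsilon/L^2$. The derivative of $f_L$ is bounded on $[2,L/2]$. Hence for $L\ge14$ the measure $\nu_L$ dominates a positive multiple of Lebesgue measure on $[20\varepsilon/L^2,\varepsilon/9]$.

Choose $n_0\ge2$ with $n_0\varepsilon/9>t_1$, and then $L_0\ge14$ with $20n_0\varepsilon/L_0^2<t_0/4$. The $n_0$-fold convolution of the indicator of an interval is continuous, and is positive in the interior of its support. So for some $c_0>0$
\begin{equation}\label{spread}
\nu_{L_0}^{*n_0}(dy)\ge c_0\,dy\quad\text{on }[t_0/4,t_1].
\end{equation}

\emph{The second group.} For every $L$,
\[
\int y\,\nu_L(dy)\le\frac1L\int_{|\zeta|>1}\int\frac{\varphi(y)}{(\zeta-y)^2}\,dy\,d\zeta=\frac{C_\varphi}L,\qquad C_\varphi=\int\frac{2\varphi(y)}{1-y^2}\,dy<\infty .
\]
Markov's inequality then gives a constant $c_2>0$, independent of $L$, such that
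\begin{equation}\label{stay}
\nu_L^{*n}([0,t_0/4])\ge1-\frac{2n}L-\frac{4nC_\varphi}{Lt_0}\ge\frac12\qquad\text{for }0\le n\le c_2L .
\end{equation}

Take $\lambda_0$ as in Lemma \ref{L3}, and so large that $3\delta(\lambda_0)\le t_0/2$. Given $\lambda_1$, take $L$ as in that lemma, with $N=\lfloor c_2L\rfloor\ge c_2L/2$. Put $m_n=m_*\ast\nu_{L_0}^{*n_0}*\nu_L^{*n}$. For $0\le y\le t_0/4$, the interval $[\theta_*-y-3\delta,\theta_*-y-2\delta]$ lies in $[t_0/4,t_1]$. So \eqref{spread} and \eqref{stay} give
\begin{equation}\label{visit}
\int\chi\Big(\frac{\Lambda_*(u,\tau)-y}\delta\Big)\,dm_n(u,y)\ge\frac{c_0|I|\delta}2\qquad\text{for }0\le n<N,\quad(\tau,\lambda)\in\Pi .
\end{equation}

\emph{Choice of the radii.} Add to $\sigma_*$ first $n_0$ layers with parameter $L_0$, and then $N$ layers with parameter $L$. Each radius is chosen small enough after the earlier ones have been fixed. By Lemma \ref{L2}(i) we can keep all the densities as close to $\sigma_*$ in $L^1$, and their Green's functions as close to $G_*$ on $I$, as we wish.

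Weak convergence is metrised by the bounded Lipschitz distance, and convolution with a subprobability measure does not increase this distance. So by Lemma \ref{L2}(iii) we can make the measure $m_\sigma$, after $n_0+n$ layers, as close as we wish to $m_n$. The integrands in \eqref{visit} are uniformly bounded and uniformly Lipschitz for $(\tau,\lambda)\in\Pi$. We can therefore arrange that \eqref{visit} holds for these measures $m_\sigma$, with $c_0|I|\delta/4$ on the right.

Apply Lemma \ref{L3} to each of the last $N$ layers. Since $M\ge0$, we may begin with $w=-c_0c_1c_2|I|\delta^{3/2}/16$. The total gain is at least
\[
N\cdot\frac{c_1\sqrt\delta}L\cdot\frac{c_0|I|\delta}4\ge\frac{c_0c_1c_2|I|}8\,\delta^{3/2}.
\]
The final density thus has $M>c_0c_1c_2|I|\delta^{3/2}/16=c\lambda^{-3/2}$ on $\Pi$, where $c$ does not depend on $\lambda_1$ or $\eta$.

Finally, the bumps of all the layers have disjoint supports. Each has slope at most $\|\varphi'\|_\infty$ and height at most $r\|\varphi\|_\infty$. The normalising factors are at most $1$, and their product can be made arbitrarily close to $1$. This gives the bound in $C^1$.
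\end{proof}

\subsection{Proof of Theorem \ref{T1}}
By Section \ref{S2} we can choose a smooth initial density $\rho_0$ and a compact interval $[u_0,u_\infty]$ of $T$-clear points, located as required in Section \ref{S3}. In the Gaussian and chiral cases any smooth $\rho_0$ of compact support will do. The characteristics from this interval, up to time $T$, sweep out a compact interval containing no pole of $U$. Let $J$ be a slightly larger open interval. Choose $u_0<u_1<u_2<\cdots<u_\infty$, put $I_n=[u_{2n-2},u_{2n-1}]$, and fix a small $\varepsilon>0$.

We construct smooth initial densities $\rho_n$ inductively. They will have the property that the points of $[u_{2n},u_\infty]$ are $T$-clear for $\rho_n$, with characteristics staying in $J$. At step $n$, apply Proposition \ref{P} to $\rho_{n-1}$ and $I_n$, with $\tau_0=T/(n+1)$ and with $2^{-n}\varepsilon$ in place of $\varepsilon$. It supplies constants $c^{(n)}$ and $\lambda_0^{(n)}$. By \eqref{Phi} we can choose $\lambda_1^{(n)}$ such that
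\begin{equation}\label{big}
\frac32c^{(n)}\int_{\lambda_0^{(n)}}^{\lambda_1^{(n)}}\Phi(\lambda)\lambda^{-5/2}\,d\lambda>n .
\end{equation}
Let $\rho_n$ be the resulting density. The interval $[u_{2n},u_\infty]$ is at positive distance from $I_n$, so the inductive property is preserved if $\eta$ is small.

By Lemma \ref{L1}(i) and compactness, the inequality
\begin{equation}\label{keep}
M(\sigma;\tau,\lambda)>c^{(n)}\lambda^{-3/2},\qquad\frac T{n+1}\le\tau\le T,\quad\lambda_0^{(n)}\le\lambda\le\lambda_1^{(n)},
\end{equation}
holds for all initial densities $\sigma$ in a closed $L^1$ ball about $\rho_n$. We take the later values of $\eta$ to be summable, and so small that all later densities stay in this ball.

The $\rho_n$ then converge in $L^1$ and in $C^1$ to an initial density $\sigma$. It is within $C\varepsilon$ of $\rho_0$ in $C^1$, it has compact support in the Gaussian and chiral cases, and it satisfies \eqref{keep} for every $n$.

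Let $\tau\in(0,T]$, and let $n$ be large. By \eqref{keep} and Lemma \ref{L1}(ii), the decreasing rearrangement of $|\partial_x\rho(\cdot\,;\tau)|$ on $J\cap\Omega_\tau$ is at least $\lambda$ at the point $c^{(n)}\lambda^{-3/2}$, for each $\lambda\in[\lambda_0^{(n)},\lambda_1^{(n)}]$. As $\Phi$ is nondecreasing, the integral in \eqref{main} is at least the left side of \eqref{big}. Letting $n\to\infty$ proves \eqref{main}.

It remains to treat all $\tau>0$ in the Gaussian and chiral cases. We interleave the steps of the above constructions for $T=1,2,3,\dots$ in a single sequence, keeping the changes summable in $C^1$ and in $L^1$. After finitely many steps the density is smooth with compact support. So when a new value of $T$ first occurs, we can choose its interval of clear points far to the right of all those in use. Each step has to preserve only finitely many reserved intervals and finitely many inequalities \eqref{keep}, and a small $\eta$ achieves this. The limit satisfies \eqref{main} for each integer $T$, with the interval $J$ belonging to that $T$. \qed

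\section{Time averages for the Gaussian ensembles}\label{S5}

\subsection{Change of variables}
Let $\mu$ be a compactly supported probability measure with Green's function $G^{(0)}$. For $\alpha=u+iv\in\HH$ put
\[
K(\alpha)=-\frac{\Im G^{(0)}(\alpha)}v=\int\frac{d\mu(x)}{|\alpha-x|^2},\qquad D(\alpha)=v|\nabla K(\alpha)| .
\]
We have $D>0$, because $\partial_vK<0$. We use the following result of Biane \cite{Bi}. For $\tau>0$ the density $\rho(\cdot\,;\tau)$ is continuous with compact support, and $\psi(\alpha)=\alpha+\tau G^{(0)}(\alpha)$ maps the curve $\{\alpha\in\HH:K(\alpha)=1/\tau\}$ bijectively onto $\{x:\rho(x;\tau)>0\}$.

Since $\Im\psi=v(1-\tau K)$, on this curve we have $|\psi'|=|\nabla\Im\psi|=D/K$. Every point of the curve thus lands, and $\Omega_\tau=\{\rho>0\}$. Also $|G^{(0)\prime}|\le K$. The formula $F=G^{(0)\prime}/\psi'$, and the coarea formula applied to $\tau=1/K$, now give
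\begin{equation}\label{cov}
\pi|\partial_x\rho|\le\frac{K^2}D,\qquad dx\,d\tau=\frac{D^2}{K^3}\,\frac{du\,dv}v .
\end{equation}
Fix $0<\tau_1<\tau_2$. The times $\tau_1\le\tau\le\tau_2$ correspond to the bounded region
\[
\mathcal R=\{\alpha\in\HH:1/\tau_2\le K(\alpha)\le1/\tau_1\}.
\]
Constants below may depend on $\mu$, $\tau_1$ and $\tau_2$.

\subsection{Arbitrary initial data}
We prove Theorem \ref{T2}(a) by a telescoping argument over dyadic intervals, of a kind standard for Carleson measure estimates. Let $\ell_0$ be a power of $2$ exceeding $|\alpha-x|$ for all $\alpha\in\mathcal R$ and $x\in\supp\mu$. For a half-open dyadic interval $Q$ put $d(Q)=\mu(Q)/|Q|^2$. For $\alpha\in\mathcal R$ let $\mathcal T(\alpha)$ consist of the dyadic $Q$ with
\[
v\le|Q|\le\ell_0,\qquad\operatorname{dist}(u,Q)\le|Q| .
\]
It has at most four members of each length. Each $x\in\supp\mu$ lies in a member with $|Q|\le2|\alpha-x|$. Therefore
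\begin{equation}\label{Dsum}
D(\alpha)\le2v\int\frac{d\mu(x)}{|\alpha-x|^3}\le16\sum_{Q\in\mathcal T(\alpha)}\frac v{|Q|}\,d(Q).
\end{equation}
Let $\mathcal T$ be the union of the $\mathcal T(\alpha)$. It is a union of finitely many trees, with roots of length $\ell_0$. For $Q\in\mathcal T(\alpha)$ we have $d(Q)\le5K(\alpha)\le5/\tau_1$. We claim that
\begin{equation}\label{pack}
\sum_{Q\in\mathcal T,\ d(Q)\ge t}|Q|\le Ct^{-1/2},\qquad t>0 .
\end{equation}

Put $B(Q)=\big(\sqrt{\mu(Q)}-|Q|\sqrt{3t/2}\,\big)_+$, and let $Q',Q''$ be the halves of $Q$. Subadditivity of the square root gives $B(Q')+B(Q'')-B(Q)\ge0$. If $t\le d(Q)<3t/2$ then $B(Q)=0$, and the heavier half shows that this difference is at least
\[
\big(1/\sqrt2-\sqrt{3/8}\,\big)|Q|\sqrt t .
\]
Sum the differences over the members of $\mathcal T$ above a given length. The sum telescopes, and is at most $\sum B(Q)$ over a family of disjoint halves of members of $\mathcal T$. These have $d(Q)\le20/\tau_1$, hence $B(Q)\le C|Q|$, and the sum is bounded. This proves \eqref{pack} for the intervals with $t\le d(Q)<3t/2$. Summing a geometric series gives the claim.

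Now suppose that $D(\alpha)\ge\delta$, for some $\delta>0$. The sum of $(v/|Q|)^{1/2}$ over $\mathcal T(\alpha)$ is bounded. So by \eqref{Dsum} some $Q\in\mathcal T(\alpha)$ has $(v/|Q|)^{1/2}d(Q)\ge c\delta$. For a given $Q$, the set of such $\alpha$ has measure at most $6|Q|\log^+(d(Q)/c\delta)$ with respect to $du\,dv/v$. By \eqref{pack},
\[
\int_{\mathcal R\cap\{D\ge\delta\}}\frac{du\,dv}v\le6\int_{c\delta}^\infty\ \sum_{Q\in\mathcal T,\ d(Q)\ge t}|Q|\;\frac{dt}t\le C\delta^{-1/2}.
\]
By \eqref{cov}, the inequality $|\partial_x\rho|>\lambda$ forces $D<C/\lambda$. Splitting this range of $D$ dyadically, and using \eqref{cov} again, we obtain
\[
\big|\{(x,\tau):\tau_1\le\tau\le\tau_2,\ x\in\Omega_\tau,\ |\partial_x\rho|>\lambda\}\big|\le C\sum_{n\ge0}(2^{-n}/\lambda)^{3/2}\le C\lambda^{-3/2}.
\]
The sets $\Omega_\tau$ are uniformly bounded for $\tau\le\tau_2$. So if \eqref{Phi} fails, then $\int_{\tau_1}^{\tau_2}\int_{\Omega_\tau}\Phi(|\partial_x\rho|)\,dx\,d\tau$ is finite. This proves Theorem \ref{T2}(a).

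\subsection{Initial data with a H\"older continuous slope}
Let $\mu$ have a density $\sigma\in C^{1,\gamma}(\mathbb R)$, where we may assume $\gamma<1$. By Privalov's theorem \cite{Zy}, $G^{(0)\prime}$ is bounded and $\gamma$-H\"older on $\overline\HH$. The harmonic function $H=vK=-\Im G^{(0)}$ has boundary values $\pi\sigma$. Hence
\[
v\,\partial_uK=\partial_uH=\pi\sigma'(u)+O(v^\gamma),\qquad v\,\partial_vK=\partial_vH-\frac Hv=-\frac{\pi\sigma(u)}v+O(v^\gamma).
\]
On $\mathcal R$ we have $\pi\sigma(u)\le H+Cv\le Cv$. Moreover
\[
0\le\sigma(u+h)\le\sigma(u)+\sigma'(u)h+C|h|^{1+\gamma}
\]
for all real $h$, and optimising in $h$ gives $|\sigma'|\le C\sigma^{\gamma/(1+\gamma)}$. Therefore on $\mathcal R$
\[
v\ge c\,\sigma(u),\qquad D\le C\Big(\frac{\sigma(u)}v+v^{\gamma/(1+\gamma)}\Big).
\]
For $1\le q<2$ it follows from \eqref{cov} that
\[
\int_{\tau_1}^{\tau_2}\int_{\Omega_\tau}|\partial_x\rho|^q\,dx\,d\tau\le C\int_{\mathcal R}D^{2-q}\,\frac{du\,dv}v<\infty,
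\]
because the integral over $v$ is bounded uniformly in $u$.

A continuous function which vanishes outside a bounded open set, and is $C^1$ on that set with derivative in $L^q$, belongs to $W^{1,q}$. Taking sequences $q\uparrow2$, $\tau_1\downarrow0$ and $\tau_2\uparrow\infty$ completes the proof of Theorem \ref{T2}(b). \qed

\end{document}
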